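# Active Learning of Halfspaces under a Margin Assumption: A Short Deterministic Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonen, Sabato and Shalev-Shwartz showed that a pool in $\mathbb{R}^d$ which is separable with margin $\gamma$ can be labeled efficiently, with high probability, using at most $4(2d\ln(2/\gamma)+\ln 2)$ times the optimal number of queries for that pool. Their proof relies on adaptive submodularity, randomized volume estimation and the mixing of a random walk. We prove the theorem without these tools. The argument consists of two elementary geometric lemmas, both proved in full, and the algorithm solves only standard convex programs. It is deterministic, never errs, attains a smaller constant, and needs neither the margin nor a query budget as input.

## 1. Introduction

In pool-based active learning, a learner sees a finite set of examples and tries to determine all their labels while asking a teacher for only a few. How few depends on the pool, so it is natural to compare the learner with OPT, the smallest worst-case number of queries that suffices for the pool at hand.

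For halfspaces with margin $\gamma$, Gonen et al. (2011) gave an efficient algorithm, ALuMA, which is within a factor $O(d\ln(2/\gamma))$ of OPT. It greedily queries examples that split the volume of the version space evenly, and ends with a vote among sampled hypotheses. The analysis takes an average-case guarantee from the theory of adaptive submodularity (Golovin and Krause, 2010) and converts it into a guarantee for each target. The implementation needs the volume algorithm of Kannan et al. (1997) and the mixing bound of Lovász (1999). The journal version (Gonen et al., 2013) follows the same route, and we know of no simpler published proof.

We analyze a different strategy: guess the labels of the whole pool, and then check the guess. The following example suggests that a check costs about as much as OPT at worst.

**Example 1** *For thresholds on the line, a guess that increases from $-1$ to $+1$ is checked by querying the two points next to the jump. A guess that is not increasing is refuted by querying one inverted pair. For halfplanes and points on a circle (Dasgupta, 2005), checking the all-negative guess requires every label, but so does the optimal algorithm.*

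We show that for halfspaces every guess can be checked with $\mathrm{OPT}+1$ queries. It suffices to write the guess as a system of linear inequalities and to delete the redundant ones. It remains to make few wrong guesses. For this we give each example the label whose side of the version space contains the larger ellipsoid. A wrong guess then shrinks the largest inscribed ellipsoid by a constant factor, and the margin limits how often this can happen.

Both steps build on earlier ideas. Checking the guesses of the halving algorithm (Littlestone, 1988) on small specifying sets is due to Moshkov (1983) and Hegedüs (1995), and was used for active learning by Hanneke (2007). This is the closest precedent for our scheme, but in general it is not computationally efficient. Katz-Samuels et al. (2021) give a related sampling-based method, whose bound depends on the least probable labeling. The link between teaching sets of halfspaces and irredundant inequalities is also known (Anthony et al., 1995; Kumar et al., 2020). Cutting-plane methods have been applied to learning halfspaces by Maass and Turán (1994), Hegedüs (1994), Louche and Ralaivola (2015), and Block and Simchowitz (2022).

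Measuring progress by inscribed ellipsoids is due to Tarasov et al. (1988) and Khachiyan (1990). So is the auxiliary ellipsoid in the proof of our Lemma 3; see Zhou et al. (2026, Lemma 2.3) for the same containment calculation. These works study cuts through the center of the largest ellipsoid, which require a further eigenvalue analysis. We only compare the two sides of a cut, and can omit that analysis. The resulting inequality is a two-sided form of the factor $1/2$ of Primak and Kheyfets (1995) for tangent cuts. Our contribution is to combine these ingredients into a polynomial-time algorithm, and thereby a short proof of the theorem.

Section 2 fixes the setting and Section 3 states the result. The algorithm appears in Section 4, an outline of its analysis in Section 5, and a variant in Section 6. Appendix A contains the complete proof.

## 2. Formal Problem Statement

Let $\mathbb{B}$ be the closed unit ball of $\mathbb{R}^d$. The learner receives a nonempty pool $X=\{x_1,\ldots,x_m\}\subseteq\mathbb{B}$ and may query an oracle $L:[m]\to\{\pm1\}$. We assume that $(X,L)$ is *separable with margin* $\gamma>0$: some $w^*\in\mathbb{B}$ satisfies $L(i)\langle w^*,x_i\rangle\ge\gamma$ for all $i$. In particular, $\gamma\le1$ and no $x_i$ is zero.

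Consider the algorithms that recover every labeling of the form $i\mapsto\operatorname{sgn}\langle w,x_i\rangle$ with $w\in\mathbb{B}$, whatever its margin. OPT is the least worst-case number of queries of such an algorithm. The value of $\operatorname{sgn}(0)$ will not matter.

Let $r$ be the dimension of the span of $X$. Halfspaces label $r$ linearly independent examples in all $2^r$ ways, while an optimal algorithm has at most $2^{\mathrm{OPT}}$ possible outputs. Hence

$$1\le r\le \mathrm{OPT}. \tag{1}$$

Our query bounds hold for arbitrary real pools. For running times, the coordinates are rational, and we suppress the polynomial dependence on their bit length. This convention is also implicit in Gonen et al. (2011), whose multiplicative volume estimates decide in particular whether a system of linear inequalities is feasible.

## 3. Main result

**Theorem 1** *There is a deterministic algorithm, whose only inputs are $X$ and the oracle $L$, such that whenever $(X,L)$ is separable with margin $\gamma$:*

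1. *It returns $L(1),\ldots,L(m)$.*

2. *The number of labels it requests is at most*
$$(\mathrm{OPT}+1)\bigl(3d\ln(2/\gamma)+1\bigr)\;\le\;\mathrm{OPT}\cdot4\bigl(2d\ln(2/\gamma)+\ln2\bigr).$$

3. *It runs in time polynomial in $m$ and $d$.*

The inequality in item 2 follows from $\mathrm{OPT}+1\le2\,\mathrm{OPT}$ and $2\le4\ln2$. The main theorem of Gonen et al. (2011, Theorem 2) asserts the larger bound, allows failure with probability $\delta$, and allows time polynomial in $m$, $d$ and $\ln(1/\delta)$. Theorem 1 implies it for every $\delta\in(0,1)$.

## 4. The HEAL algorithm

We call the algorithm HEAL, for *Halving with Ellipsoids for Active Learning*. Its version space is a polytope $V$, which each example splits into the two sides

$$V_i^{\sigma}=\{w\in V:\ \sigma\langle w,x_i\rangle\ge0\},\qquad \sigma\in\{\pm1\}.$$

Every full-dimensional ellipsoid can be written as $c+A\mathbb{B}$ with $A$ symmetric and positive definite, and its volume is $\det A$ times that of $\mathbb{B}$. We measure the size of a polytope $K$ by

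$$\Phi(K)=\max\{\det A:\ c+A\mathbb{B}\subseteq K\},$$

with $\Phi(K)=0$ if $K$ has no interior. An ellipsoid $c+A\mathbb{B}$ lies in the halfspace $\{w:\langle v,w\rangle\le s\}$ exactly when

$$\langle v,c\rangle+\|Av\|\le s. \tag{2}$$

Computing $\Phi(K)$ thus means maximizing the concave function $\ln\det A$ under explicit convex constraints. We use the following standard facts, only to implement the algorithm.

**Lemma 2 (Grötschel et al., 1988; Khachiyan and Todd, 1993)** *Given a finite system of rational linear inequalities, one can decide its feasibility in deterministic polynomial time. If its solution set $K$ is bounded, one can also compute in deterministic polynomial time a number $\hat\Phi(K)$ with $0.98\,\Phi(K)\le\hat\Phi(K)\le\Phi(K)$.*

For a guess $y\in\{\pm1\}^m$ and a set $S\subseteq[m]$, define the open cone

$$C_y(S)=\{w\in\mathbb{R}^d:\ y_i\langle w,x_i\rangle>0\ \text{ for all } i\in S\}.$$

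A *checking set* for $y$ is an inclusion-minimal $S$ such that $C_y(S)=C_y([m])$. This cone may be empty, since a guess need not come from a halfspace.

To find a checking set, start from $S=[m]$ and examine each index $j$ once. Delete $j$ if the system

$$y_i\langle w,x_i\rangle\ge1\quad(i\in S\setminus\{j\}),\qquad y_j\langle w,x_j\rangle\le0$$

is infeasible. By scaling, this happens exactly when the deletion leaves $C_y(S)$ unchanged. An index that is kept remains necessary as $S$ shrinks, so the final set is minimal.

---

**Algorithm 1** The **HEAL** algorithm

1. **Input:** $X=\{x_1,\ldots,x_m\}$ and $L:[m]\to\{\pm1\}$.
2. Set $V\leftarrow[-1,1]^d$.
3. For each $i\in[m]$, let $y_i$ be a sign $\sigma$ that maximizes $\hat\Phi(V_i^\sigma)$.
4. Find a checking set $S$ for $y$, and request $L(i)$ for all $i\in S$.
5. If $L(i)=y_i$ for all $i\in S$, return $y$.
6. Otherwise, pick $i\in S$ with $L(i)\ne y_i$, set $V\leftarrow V_i^{L(i)}$, and go to step 3.

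---

## 5. Proof outline

Call each pass through step 3 a *round*. Lemma 3 shows that the two sides of any cut satisfy $2\,\Phi(V_i^{+1})\,\Phi(V_i^{-1})\le\Phi(V)^2$. Step 6 keeps the side with the smaller estimate, so it divides $\Phi(V)$ by at least $1.4$. Lemma 4 shows that a round costs at most $\mathrm{OPT}+1$ queries. Finally, $\Phi(V)$ starts at $1$ and, by the margin assumption, never drops below $(\gamma/2)^d$. There are therefore at most $3d\ln(2/\gamma)+1$ rounds.

## 6. A Variant Based on Volumes

Ellipsoids serve only to avoid volume estimation. A reader who grants the estimator used by ALuMA can dispense with Lemmas 2 and 3 altogether. For a set $K$ cut out of $\mathbb{B}$ by halfspaces, that estimator returns, with any prescribed confidence, a number $\Gamma$ with $\frac23\Gamma\le\operatorname{Vol}(K)\le\frac43\Gamma$.

Start from $V=\mathbb{B}$ and use $\Gamma$ in place of $\hat\Phi$. The side kept in step 6 has at most twice the volume of the other, so $\operatorname{Vol}(V)$ is divided by at least $1.5$. The estimator also finds checking sets, since $j$ can be deleted exactly when $\{w\in\mathbb{B}\cap C_y(S\setminus\{j\}):y_j\langle w,x_j\rangle<0\}$ has volume zero.

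As long as the estimates are accurate, Section A.3 applies with $\operatorname{Vol}(V)/\operatorname{Vol}(\mathbb{B})$ in place of $\Phi(V)$, and at most $3m(m+1)$ estimates are needed. Allowing each a failure probability of $\delta/(3m(m+1))$ gives the correct labels within the same query bound, with probability at least $1-\delta$.

## 7. Discussion

The proof separates the two factors in the label complexity. The factor OPT is the price of checking one guess, and does not involve the margin. The factor $d\ln(2/\gamma)$ counts wrong guesses, and does not involve the optimal algorithm. As a by-product, all queries are made in $O(d\ln(2/\gamma))$ batches, however large OPT is. We have not addressed whether an efficient algorithm can achieve a better dependence on $d$.

## Appendix A. Analysis of HEAL

### A.1 One Side of Every Cut Is Small

**Lemma 3** *If a hyperplane cuts a polytope $K$ into the closed sides $K^+$ and $K^-$, then $2\,\Phi(K^+)\,\Phi(K^-)\le\Phi(K)^2$.*

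**Proof** We may assume that both sides have interior. An invertible affine map multiplies the three values of $\Phi$ by a common factor. We may therefore also assume that largest ellipsoids in $K^-$ and $K^+$ are $-b+\mathbb{B}$ and $b+A\mathbb{B}$, respectively. Put $Q=A+bb^\top$. It suffices to show that $Q^{1/2}\mathbb{B}\subseteq K$ and $\det Q\ge2\det A$, since then $\Phi(K)^2\ge\det Q\ge2\,\Phi(K^+)\Phi(K^-)$.

Let $\langle v,w\rangle\le s$ be one of the inequalities defining $K$. Applying Equation (2) to the two ellipsoids gives

$$s+\langle v,b\rangle\ge\|v\|,\qquad s-\langle v,b\rangle\ge\|Av\|.$$

Adding these shows that $s\ge0$. Multiplying them shows that

$$s^2\ge\|v\|\,\|Av\|+\langle v,b\rangle^2\ge v^\top Qv.$$

Thus $\|Q^{1/2}v\|\le s$ for every such inequality, and so $Q^{1/2}\mathbb{B}\subseteq K$.

Now let $u$ be a normal of the cutting hyperplane, pointing into $K^+$. The hyperplane separates the two ellipsoids, so $-\langle u,b\rangle+\|u\|\le\langle u,b\rangle-\|Au\|$. Hence, by the Cauchy–Schwarz and AM–GM inequalities,

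$$u^\top Au\le\|u\|\,\|Au\|\le\Bigl(\frac{\|u\|+\|Au\|}{2}\Bigr)^2\le\langle u,b\rangle^2\le(u^\top Au)(b^\top A^{-1}b).$$

It follows that $b^\top A^{-1}b\ge1$, and $\det Q=(1+b^\top A^{-1}b)\det A\ge2\det A$. ∎

### A.2 Comparing a Check to OPT

**Lemma 4** *For every $y\in\{\pm1\}^m$, every checking set $S$ for $y$ has $|S|\le\mathrm{OPT}+1$.*

**Proof** Write $C=C_y([m])$. If $C$ is empty, then $S$ indexes a minimal family of open halfspaces with empty intersection. Only the projection of $w$ onto the $r$-dimensional span of $X$ matters. Helly's theorem says that a finite family of convex sets in $\mathbb{R}^r$ with empty intersection has such a subfamily of size at most $r+1$. Thus $|S|\le r+1\le\mathrm{OPT}+1$, by Equation (1).

If $C$ is nonempty, then $y$ is a possible target. Let $T$ be the set of indices that an optimal algorithm queries on this target, so $|T|\le\mathrm{OPT}$. We claim that $C_y(T)=C$. Otherwise the open cone $C_y(T)$ would contain a unit vector $w$, orthogonal to no example, with $y_i\langle w,x_i\rangle<0$ for some $i$. On target $w$ the algorithm would receive the same answers, and would wrongly output $y$.

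So $S$ and $T$ describe the same cone. The minimal description $S$ has one inequality per facet, and $T$ needs at least one, which gives $|S|\le|T|$. For completeness we verify this.

Let $j\in S$. By minimality, the open convex set $C_y(S\setminus\{j\})$ contains, besides $C$, a point with $y_j\langle w,x_j\rangle\le0$. It therefore meets the hyperplane $x_j^\perp$ in a nonempty relatively open set $F_j$. This set lies on the boundary of $C$, which is covered by the finitely many hyperplanes $x_t^\perp$ with $t\in T$. Hence $x_j^\perp$ is one of them. Different indices in $S$ give different hyperplanes, because $F_j$ misses $x_i^\perp$ for $i\in S\setminus\{j\}$. Thus $|S|\le|T|\le\mathrm{OPT}$. ∎

### A.3 Counting Rounds with the Margin

**Proof of Theorem 1** *Item 1.* If the algorithm returns $y$, then $y$ agrees with $L$ on $S$. Thus $w^*\in C_y(S)=C_y([m])$, and so $y_i=L(i)$ for all $i$. Termination is shown next.

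*Item 2.* Suppose that step 6 replaces $V$ by $V'=V_i^{-y_i}$. By the choice of $y_i$,

$$\Phi(V_i^{y_i})\ge\hat\Phi(V_i^{y_i})\ge\hat\Phi(V')\ge0.98\,\Phi(V').$$

Lemma 3 gives $1.96\,\Phi(V')^2\le\Phi(V)^2$, that is, $\Phi(V')\le\Phi(V)/1.4$.

Initially $\Phi(V)\le1$. Indeed, if $c+A\mathbb{B}\subseteq[-1,1]^d$, then every row of $A$ has norm at most $1$, and $\det A\le1$ by Hadamard's inequality.

As in Gonen et al. (2011), the margin provides a ball that is never cut. Every $w\in\frac12w^*+\frac\gamma2\mathbb{B}$ satisfies $\|w\|\le1$ and $L(i)\langle w,x_i\rangle\ge\frac\gamma2-\frac\gamma2=0$ for all $i$. This ball therefore stays in $V$, and after $k$ executions of step 6 we have

$$(\gamma/2)^d\le\Phi(V)\le1.4^{-k}.$$

Since $\ln1.4>1/3$, we get $k\le3d\ln(2/\gamma)$. There are thus at most $3d\ln(2/\gamma)+1$ rounds, and by Lemma 4 each requests at most $\mathrm{OPT}+1$ labels.

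*Item 3.* Once an index $i$ has been used in step 6, the side $V_i^{-L(i)}$ lies in a hyperplane, while $V_i^{L(i)}=V$ has interior. All later guesses then have $y_i=L(i)$. So no index is used twice, and there are at most $m+1$ rounds, whatever the margin. Each round evaluates $\hat\Phi$ on $2m$ polytopes and tests $m$ linear systems for feasibility. Each of these is given by $O(m+d)$ inequalities in $d$ variables, whose coefficients are, up to sign, $0$, $1$ or coordinates of the examples. By Lemma 2, the total time is polynomial. ∎
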